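# Secant Losses on Long Time Intervals: Exactness, Stability and a Lipschitz Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

The secant losses of Liu and Yue train a network to predict the average velocity of a diffusion ODE between two times. Their guarantee concerns exact minimizers on sufficiently short intervals, under global Lipschitz assumptions. We prove exactness and error bounds on intervals of any length, for every data distribution with a finite second moment. For the two losses that estimate an interior point, the squared error is at most linear in the excess loss. The two losses that estimate an end point feed the network its own predictions, which places them outside the existing theory of stop-gradient flow map objectives. For these we prove global uniqueness and a Hölder error bound for spatially analytic models with proper flow maps. Analyticity cannot be replaced by Lipschitz continuity: for Gaussian data, we construct bounded Lipschitz models that have zero excess loss and are wrong on an open set.

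## 1 Introduction

Sampling from a diffusion model amounts to integrating its probability flow ODE (PF-ODE) [2]. A few-step generator replaces this integration by a learned jump between two times. Liu and Yue [1] learn the slope of the jump, the *secant*, by regressing it on the velocity at a random intermediate time. The regression needs two points of one trajectory. One is sampled, and a frozen copy of the model supplies the other. Supplying the interior point gives the losses SDEI and STEI, and supplying the end point gives SDEE and STEE.

Theorems 2 and 3 of [1] state that minimizers equal the true secant on sufficiently short intervals, provided that the velocity or the network is globally Lipschitz. Few-step generation requires long intervals, and training does not reach an exact minimum. We address both points.

- **Interior point (Theorem 2).** We remove the short interval and the Lipschitz assumption on the velocity, and bound the squared error linearly by the excess loss.
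- **End point (Theorem 3).** On intervals of any length, the error of an analytic model with a proper flow map is bounded by a power of its excess loss. No smallness or global Lipschitz condition is imposed.
- **The role of regularity (Theorem 5).** Among Lipschitz models, the end-point losses have spurious solutions. Such solutions exist even in the range $L(b-a)^2<3$ in which the proof in [1] claims uniqueness.

The first result is a short argument. The other two are the main contributions.

## 2 Related Work

**Guarantees for flow map learning.** Boffi, Albergo and Vanden-Eijnden [5, 6] identify the minimizers of Lagrangian and Eulerian objectives and bound the Wasserstein error by the loss. Goldstein et al. [7] characterize the stationary points of a stop-gradient objective. Shen et al. [8] and Nath et al. [9] prove that the function-space training dynamics of MeanFlow and of Lagrangian objectives converge to the true flow map. The general regression principle of [8] assumes a fixed input distribution. The interior-point losses have this form, and Theorem 2 is an integral counterpart of these results. The end-point losses do not.

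**Model-dependent inputs.** A model that is optimal for the distribution it induces is called performatively stable [10]. The basic uniqueness theorem of that theory assumes weak feedback. Here the induced density involves the Jacobian of the model, so the feedback loses a derivative even on short intervals.

**Analytic methods.** We compensate for this loss in the spirit of the abstract Cauchy–Kovalevskaya theorem [11]. We also use two classical ideas: Hölder stability under an a priori bound [12] and propagation of smallness [13]. Our counterexample solves an evolution equation in the space direction, as Tychonoff's example for the heat equation does [14]. It controls time derivatives on shrinking complex domains, as in KAM theory.

## 3 Diffusion Models

Let $x_0\sim p_{\rm data}$ on $\mathbb R^d$ have a finite second moment, and let $z\sim\mathcal N(0,I)$ be independent of it. Let $\alpha,\sigma\in C^1[0,1]$ be positive on $(0,1)$. Write $p_t$ for the law of $x_t=\alpha_tx_0+\sigma_tz$. The PF-ODE has velocity
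$$v(x,t)=\mathbb E[\alpha_t'x_0+\sigma_t'z\mid x_t=x].$$
Fix any $0<a<b<1$, and let $B_R$ be the real ball of radius $R$ about the origin. The following facts are known; see [3, 4], and [15] for linear growth.

**Proposition 1.** *Uniformly in $t\in[a,b]$, the field $v(\cdot,t)$ has at most linear growth and extends to a bounded holomorphic function on a complex neighborhood of each closed ball. Its flow $\Phi_{t,s}$ is a diffeomorphism of $\mathbb R^d$ that sends $p_t$ to $p_s$.*

## 4 Secant Losses on Long Intervals

We first say what it means to minimize a loss with a stop-gradient, and then state the results. Proofs are in Appendix A.

### 4.1 Secant Parametrization and Excess Loss

Let $I(t,s)$ be the interval between $t$ and $s$. The true secant is
$$f^*(x,t,s)=\frac1{s-t}\int_t^s v(\Phi_{t,r}(x),r)\,dr .$$
A model is a Borel function $f(x,t,s)$, with flow map $F_{t,s}(x)=x+(s-t)f(x,t,s)$. Training covers the band
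$$\Delta=\{(t,s)\in[a,b]^2:0<|s-t|\le H\},$$
where $H\in(0,b-a]$ is arbitrary. Given $(t,s)$, draw $r$ uniformly from $I(t,s)$. For a trainable model $g$ and a frozen model $f$, the loss $\mathcal L(g;f)$ is the mean squared distance between the following prediction and target, integrated over $\Delta$ [1].

| Loss | Prediction | Target |
|---|---|---|
| SDEI | $g(x_t,t,s)$ | $v(F_{t,r}(x_t),r)$ |
| STEI | $g(x_t,t,s)$ | $f(F_{t,r}(x_t),r,r)$ |
| SDEE | $g(F_{r,t}(x_r),t,s)$ | $v(x_r,r)$ |
| STEE | $g(F_{r,t}(x_r),t,s)$ | $\alpha_r'x_0+\sigma_r'z$ |

STEI has the additional term $\lambda\int_a^b\mathbb E|g(x_r,r,r)-\alpha_r'x_0-\sigma_r'z|^2dr$, with $\lambda>0$. We consider models $f$ whose predictions and targets are square-integrable.

The *excess loss* is
$$\mathcal E(f)=\mathcal L(f;f)-\inf_g\mathcal L(g;f),$$
with the infimum over all Borel $g$. We call $f$ *self-consistent* if $\mathcal E(f)=0$. This is how we read the condition in [1] that the loss is at its minimum. It is stationarity under the stop-gradient update in function space, as in [8].

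By the tower property, SDEE and STEE have the same excess. With $\hat x_t=F_{r,t}(x_r)$, it equals
$$\mathcal E(f)=\iint_\Delta\mathcal R(t,s)^2\,dt\,ds,\qquad \mathcal R(t,s)^2=\mathbb E\,\big|\mathbb E[f(\hat x_t,t,s)-v(x_r,r)\mid\hat x_t]\big|^2. \tag{1}$$
The true secant is self-consistent for all four losses. For the end-point losses, this holds because $\Phi_{r,t}(x_r)$ has law $p_t$ for every $r$.

### 4.2 Exactness and Stability

**Theorem 2 (SDEI, STEI).** *For SDEI and every $R<\infty$, there is a constant $C$ such that every model satisfies*
$$\iint_\Delta\mathbb E\big[\mathbf 1_{\{|x_t|\le R\}}|(f-f^*)(x_t,t,s)|^2\big]\,dt\,ds\le C\,\mathcal E(f). \tag{2}$$
*If $v$ is $L$-Lipschitz in $x$ on $\mathbb R^d\times[0,1]$, one may take $[a,b]=[0,1]$, $R=\infty$ and $C=e^{2LH}$.*

*For STEI, (2) holds with $R=\infty$ and $C=C(L,\lambda)$ if the maps $f(\cdot,r,r)$ are $L$-Lipschitz. If these maps are merely continuous, self-consistency still implies $f=f^*$ almost everywhere.*

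For the end-point losses we use two conditions.

- **(A1) Analyticity in space.** For each $R$, the maps $f(\cdot,t,s)$, $(t,s)\in\Delta$, extend holomorphically, with a common bound, to a common complex neighborhood of $\overline{B_R}$.
- **(A2) Properness.** $|F_{t,s}(x)|\to\infty$ as $|x|\to\infty$, uniformly on $\Delta$.

The true secant satisfies both. Condition (A1) holds for networks with continuous time embeddings that are built from affine layers, tanh, SiLU, GELU, softmax attention and normalization with a positive stabilizing constant. Condition (A2) holds for every $H$ if $f$ or $f-f^*$ is bounded. It also holds if $|f(x,t,s)|\le A+L|x|$ with $LH<1$.

**Theorem 3 (SDEE, STEE).** *For every $R$ there are $C<\infty$ and $\theta>0$ such that every model satisfying (A1) and (A2) obeys*
$$\iint_\Delta\ \sup_{|x|\le R}|(f-f^*)(x,t,s)|\,dt\,ds\le C\,\mathcal E(f)^\theta .$$
*The constants depend on the model only through the neighborhoods and bounds in (A1) and the rate in (A2). In particular, for every band width $H$, the true secant is the only self-consistent model in this class, up to null sets.*

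If the model is also analytic in time, linear growth can replace (A2).

**Corollary 4.** *Let $\alpha,\sigma$ be analytic on $(0,1)$. Let $f$ be analytic on $\mathbb R^d\times(0,1)^2$, with $|f(x,t,s)|\le A(1+|x|)$ on $\mathbb R^d\times\Delta$. If $f$ is self-consistent for STEE, then $f=f^*$ on $\mathbb R^d\times(0,1)^2$.*

*If in addition $f$ is continuous on $\mathbb R^d\times[0,1]^2$, $\alpha_0=\sigma_1=1$ and $\alpha_1=\sigma_0=0$, then the one-step sample $z-f(z,1,0)$ has law $p_{\rm data}$.*

### 4.3 Lipschitz Continuity Does Not Suffice

Take $d=1$, $p_{\rm data}=\mathcal N(1,1)$ and $\alpha_t^2+\sigma_t^2=1$. Then $p_t=\mathcal N(\alpha_t,1)$, $v(x,t)=\alpha_t'$ and $f^*=(\alpha_s-\alpha_t)/(s-t)$.

**Theorem 5 (Spurious solutions).** *There is an absolute constant $L_0$ with the following property. Suppose that $\alpha$ is affine near $a$ and near $b$, and that*
$$c:=\alpha_b'-\frac{\alpha_b-\alpha_a}{b-a}=\frac{\alpha_b-\alpha_a}{b-a}-\alpha_a'>0 .$$
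*Then, for $H=b-a$, there is a bounded continuous model that is $L_0/(b-a)$-Lipschitz in $x$, is self-consistent for SDEE and STEE, and differs from $f^*$ on a nonempty open set.*

This model meets every hypothesis of Theorem 3 except (A1). A single smooth schedule can contain arbitrarily short intervals of the required kind. To obtain one, start from a stretch where $\alpha'$ is constant, and add disjoint antisymmetric bumps with flat extrema, shrinking widths and rapidly decreasing heights.

**Comparison with the original STEE theorem.** The proof of Theorem 3 in [1] studies a sequence defined by
$$f_{n+1}\big(x_r+(t-r)f_n(x_r,r,t),t,s\big)=f^*(x_t,t,s),$$
and obtains the contraction factor $L(b-a)^2/3$. Minimizing the loss does not produce this sequence. It produces the conditional mean in (1), in which each time $r$ is weighted by the density of $F_{r,t}(x_r)$. In Theorem 5 we have $L(b-a)^2=L_0(b-a)$, which can be arbitrarily small. Hence $L(b-a)^2<3$ does not imply uniqueness.

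## 5 Limitations

The results concern population losses and do not address optimization. The exponent in Theorem 3 is not explicit and may deteriorate with the dimension. The counterexample uses a purpose-built schedule, its error is small, and $L_0$ is large.

For non-analytic Lipschitz models with $L(b-a)$ small, we neither prove nor disprove uniqueness for STEE. This case is asserted in [1], but the proof there does not establish it, for the reason given above.

## 6 Conclusion

Secant losses identify the integral of the PF-ODE on intervals of any length. Interior-point estimation needs almost no regularity of the model. End-point estimation is exact and stable for analytic models with proper flow maps, and can fail for Lipschitz ones.

## References

[1] W. Liu, X. Yue. Learning to integrate diffusion ODEs by averaging the derivatives. NeurIPS 2025. arXiv:2505.14502.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

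[3] Y. Lipman et al. Flow matching for generative modeling. ICLR 2023.

[4] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

[5] N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507.

[6] N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: learning flow maps via self-distillation. arXiv:2505.18825.

[7] M. Goldstein, A. Uppal, R. Singhal, A. Puli, R. Ranganath. Flow map learning via nongradient vector flow. arXiv:2607.26398.

[8] M. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.

[9] I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674.

[10] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML 2020.

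[11] L. Nirenberg. An abstract form of the nonlinear Cauchy–Kowalewski theorem. J. Differential Geom. 6, 1972.

[12] F. John. Continuous dependence on data for solutions of partial differential equations with a prescribed bound. Comm. Pure Appl. Math. 13, 1960.

[13] S. Vessella. A continuous dependence result in the analytic continuation problem. Forum Math. 11, 1999.

[14] A. Tychonoff. Théorèmes d'unicité pour l'équation de la chaleur. Mat. Sbornik 42, 1935.

[15] Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.

# Appendix A. Proofs

## A.1 Proposition 1

The posterior of $x_0$ given $x_t=x$ is $\pi=e^{-Q}p_{\rm data}/Z$, where $Q=|x-\alpha_tx_0|^2/(2\sigma_t^2)$. Two applications of Jensen's inequality give
$$\mathbb E_\pi Q\le\log\mathbb E_\pi e^{Q}=-\log Z\le\mathbb E_{p_{\rm data}}Q .$$
So the posterior mean has linear growth, and hence so does $v$.

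The posterior mean is a ratio of entire functions of $x$. Both are jointly continuous on $\mathbb C^d\times[a,b]$, and the denominator is positive at real points. Compactness gives the holomorphic extension. The flow is therefore global and invertible. It transports $p_t$ because $\partial_tp_t+\nabla\cdot(p_tv)=0$ [3, 4]. ∎

## A.2 Theorem 2

Fix $t$ and $|x|\le R$, and put $X_r=\Phi_{t,r}(x)$. These trajectories stay in a fixed ball. Local Lipschitz continuity and linear growth therefore give a constant $L=L(R)$ with
$$|v(y,r)-v(X_r,r)|\le L|y-X_r|\qquad\text{for all }y\in\mathbb R^d .$$
Let $u=v$ for SDEI and $u(\cdot,r)=f(\cdot,r,r)$ for STEI. In the second case the same inequality holds for $u$ by assumption. Define
$$e(s)=(f-f^*)(x,t,s),\qquad \zeta(s)=f(x,t,s)-\frac1{s-t}\int_t^su(F_{t,r}(x),r)\,dr .$$
Since $F_{t,r}(x)-X_r=(r-t)e(r)$,
$$|e(s)|\le|\zeta(s)|+\frac1{|s-t|}\int_{I(t,s)}|u-v|(X_r,r)\,dr+L\int_{I(t,s)}|e(r)|\,dr .$$
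Apply Grönwall's and Young's inequalities on each side of $t$, and Hardy's inequality to the middle term. With norms in $L^2$ of the second time variable,
$$\|e\|\le e^{LH}\big(\|\zeta\|+2\|(u-v)(X_\cdot,\cdot)\|\big).$$
Square, average over $x\sim p_t$ and integrate in $t$. The $\zeta$ term is bounded by the excess of the secant regression. The other term vanishes for SDEI. For STEI it is controlled by the excess of the diffusion term, because $X_r\sim p_r$. The two excesses add, since the diagonal is disjoint from $\Delta$. This proves (2) in all the stated cases.

Finally, suppose the STEI excess is zero and each $u(\cdot,r)$ is continuous. Then $u(\cdot,r)=v(\cdot,r)$ everywhere for almost every $r$, and the SDEI case applies. ∎

## A.3 Theorem 3 and Corollary 4

The first lemma is classical [13]. We include its short proof.

**Lemma 6.** *Let $U\subset\mathbb C^d$ be open and connected, $B'\subset U$ a real ball about $0$, and $K\subset U$ compact. There are $C$ and $\theta_0\in(0,1]$ such that $\sup_K|g|\le C\|g\|_{L^2(B')}^{\theta_0}$ for every holomorphic $g$ on $U$ with $|g|\le1$.*

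*Proof.* Dilate so that $U$ contains the complex unit ball. The Taylor polynomial $P_n$ of degree $n$ satisfies $|g-P_n|\le|z|^n$ for $|z|\le1/2$. Expansion in tensor Legendre polynomials gives $A=A(d)\ge1$ such that
$$\sup_{|z|\le1}|P|\le A^n\|P\|_{L^2([-1,1]^d)}$$
whenever $n\ge1$ and $\deg P\le n$. Choose $l>0$ with $[-l,l]^d\subset B'$ and $A\sqrt d\,l\le1/2$. Then
$$\sup_{|z|\le l}|g|\le C\big(A^n\|g\|_{L^2(B')}+2^{-n}\big).$$
Optimizing $n$ proves the claim on this complex ball. Hadamard's three-circles theorem, applied on complex lines along finitely many chains of balls, extends it to $K$. ∎

**Lemma 7.** *Let $g$ be holomorphic with $|g|\le M$ on the complex ball of radius $4\rho$. Put $\|g\|_n^2=\int_{B_\rho}|g|^2e^{-2n|y|^2/\rho^2}dy$. For all integers $n\ge1$,*
$$\|\nabla g\|_n\le C\big(n\|g\|_n+e^{-n/2}\big),\qquad C=C(d,\rho,M).$$

*Proof.* We may take $\rho=M=1$. The homogeneous part of $g$ of degree $k$ is bounded by $(|z|/4)^k$. So the Taylor polynomial $P$ of degree $n$ satisfies $|g-P|+|\nabla(g-P)|\le C2^{-n}$ on $B_1$.

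For $|y|\ge1$ we have $|P(y)|\le2|y|^n\le2e^{n(|y|^2-1)/2}$. Hence $\int_{|y|>1}|P|^2e^{-2n|y|^2}dy\le Ce^{-2n}$. Expansion in Hermite polynomials for the Gaussian of variance $1/(4n)$ gives
$$\int_{\mathbb R^d}|\nabla P|^2e^{-2n|y|^2}dy\le4n^2\int_{\mathbb R^d}|P|^2e^{-2n|y|^2}dy .$$
Together these yield $\|\nabla g\|_n\le2n\|g\|_n+Cn2^{-n}$, which suffices. ∎

**Proof of Theorem 3.** We derive an integral inequality that loses one spatial derivative. We then use it to widen, by a fixed amount at a time, the band on which the error is small.

*Step 1: coordinates along trajectories.* Let $\phi_t=\Phi_{a,t}$ and
$$e_{t,s}(y)=(f-f^*)(\phi_t(y),t,s).$$
In (1) we may represent $x_r$ as $\phi_r(y)$ with $y\sim p_a$. Then $\hat x_t=\phi_t(G_{r,t}(y))$, where
$$G_{r,t}(y)=\phi_t^{-1}\big(\phi_t(y)+(t-r)e_{r,t}(y)\big).$$
By (A2), choose $S\ge2$ so that $|G_{r,t}(y)|>1$ whenever $|y|\ge S$, and so that $\phi_t(B_S)\supset\overline{B_R}$ for all $t\in[a,b]$.

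By (A1), Proposition 1 and holomorphic dependence of flows on initial data, there is $\rho\in(0,1)$ such that all $e_{t,s}$ are holomorphic and uniformly bounded on the complex $5\rho$-neighborhood of $B_S$. In particular they are uniformly bounded in $C^2(B_S)$. Write $B=B_\rho$, $B'=B_{\rho/4}$ and $N(t,s)=\|e_{t,s}\|_{C^1(B_S)}$. Lemma 6 and Cauchy's estimate give
$$N(t,s)\le C\|e_{t,s}\|_{L^2(B')}^{\theta_0}. \tag{3}$$

Call $(r,t)$ *good* if $|r-t|N(r,t)\le\gamma$, and *bad* otherwise. We fix $\gamma>0$ so small that good pairs satisfy $\|G_{r,t}-\mathrm{id}\|_{C^1(B_S)}\le1/2$. Let $\beta(t,s)$ be the measure of the set of $r\in I(t,s)$ for which $(r,t)$ is bad.

*Step 2: an integral inequality.* Put $D_{r,t}=|e_{r,t}|+|\nabla e_{r,t}|$. We claim that, almost everywhere on $B$,
$$|e_{t,s}|\le\zeta_{t,s}+C\int_{I(t,s)}D_{r,t}\,dr,\qquad 0\le\zeta_{t,s}\le C,\qquad\|\zeta_{t,s}\|_{L^1(B)}\le C\big(\mathcal R(t,s)+\beta(t,s)\big). \tag{4}$$
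Consider the vector measures on $B$ given by
$$m_r(A)=\mathbb E_{y\sim p_a}\big[\mathbf 1_A(G_{r,t}(y))\,\big(f(\hat x_t,t,s)-v(\phi_r(y),r)\big)\big],$$
$$m_r^0(dy)=p_a(y)\big(f(\phi_t(y),t,s)-v(\phi_r(y),r)\big)\,dy .$$
By (1), the average of $m_r$ over $r\in I(t,s)$ has total variation at most $\mathcal R(t,s)$. The average of $m_r^0$ has density $p_ae_{t,s}$.

Let $(r,t)$ be good and $y\in B$. By the contraction principle and the choice of $S$, the point $y$ has exactly one preimage $y'$ under $G_{r,t}$ in $\mathbb R^d$. It satisfies
$$|y'-y|\le2|G_{r,t}(y)-y|\le C|r-t|\,D_{r,t}(y).$$
The $C^2$ bound then gives $|\nabla G_{r,t}(y')-I|\le C|r-t|D_{r,t}(y)$. The density of $m_r$ at $y$ is
$$\frac{p_a(y')}{|\det\nabla G_{r,t}(y')|}\big(f(\phi_t(y),t,s)-v(\phi_r(y'),r)\big).$$
It therefore differs from the density of $m_r^0$ by at most $C|r-t|D_{r,t}(y)$.

If $(r,t)$ is bad, then $m_r-m_r^0$ has total variation at most $C$. Moreover $|s-t|\ge|r-t|\ge\gamma/\sup N$, so the averaging factor $1/|s-t|$ is bounded.

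Now average over $r$ and use $\inf_Bp_a>0$. This proves (4), with $\zeta_{t,s}$ the positive part of $|e_{t,s}|-C\int D_{r,t}\,dr$.

*Step 3: few pairs are bad.* Let $\Delta_h=\Delta\cap\{|s-t|\le h\}$ and $E(h)=\iint_{\Delta_h}N$. We show that there are $\eta>0$ and $C$, independent of $h$, such that
$$E(h+\eta)\le C\epsilon^{\theta_0/4},\qquad \epsilon:=E(h)+\mathcal E(f)^{1/2}. \tag{5}$$
Since $E$ is bounded, we may assume $\epsilon<1$.

Let $P(t)=\int_{\{r:(r,t)\in\Delta_h\}}N(r,t)\,dr$, so that $\int P=E(h)$. A bad pair has $N>\gamma$. For $(t,s)\in\Delta_{h+\eta}$, (4) therefore gives
$$\|e_{t,s}\|_{L^1(B)}\le C\Big(\mathcal R(t,s)+\int_{I(t,s)}N(r,t)\,dr\Big)\le C\big(\mathcal R(t,s)+P(t)+\eta\big).$$
By (3) and boundedness, there is $\gamma'>0$ such that $\|e_{t,s}\|_{L^1(B)}\le\gamma'$ forces $(t,s)$ to be good. Require $C\eta\le\gamma'/2$. Markov's inequality then shows that the bad pairs in $\Delta_{h+\eta}$ have measure at most $C\epsilon$. Hence $\iint_{\Delta_{h+\eta}}\beta\le C\epsilon$, and (4) yields
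$$\iint_{\Delta_{h+\eta}}\|\zeta_{t,s}\|_{L^2(B)}\le C\epsilon^{1/2}. \tag{6}$$

*Step 4: widening the band.* For $h\le u\le h+\eta$, put $W(u)=\iint_{\Delta_u\setminus\Delta_h}\|e_{t,s}\|_n$. Take the norm $\|\cdot\|_n$ in (4) and integrate over $\Delta_u\setminus\Delta_h$. The times with $|r-t|\le h$ contribute at most $CE(h)$. For the others we use Lemma 7. With (6) and Fubini's theorem,
$$W(u)\le C\big(\epsilon^{1/2}+e^{-n/2}\big)+C_1n\int_h^uW(u')\,du' ,$$
where $C_1$ is independent of $h$, $\eta$ and $n$.

Require also $C_1\eta\le1/8$. Since $\|g\|_{L^2(B')}\le e^{n/16}\|g\|_n$, Grönwall's inequality gives
$$\iint_{\Delta_{h+\eta}\setminus\Delta_h}\|e_{t,s}\|_{L^2(B')}\le Ce^{n/4}\big(\epsilon^{1/2}+e^{-n/2}\big).$$
Take $n=\lceil\log(1/\epsilon)\rceil$, or let $n\to\infty$ if $\epsilon=0$. The right side is then at most $C\epsilon^{1/4}$. Now (3) and Jensen's inequality prove (5).

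Starting from $E(0)=0$, apply (5) $\lceil H/\eta\rceil$ times. This gives $E(H)\le C\mathcal E(f)^\theta$ when $\mathcal E(f)\le1$. When $\mathcal E(f)>1$, the same bound follows from boundedness of $E$. The theorem follows because $\phi_t(B_S)\supset\overline{B_R}$. ∎

**Proof of Corollary 4.** On a sub-band of width less than $1/A$, both (A1) and (A2) hold, and the excess vanishes by (1). So $f=f^*$ on a nonempty open set.

With an analytic schedule, the ratio in Section A.1 is jointly analytic in $(x,t)$. Hence $f^*$ is analytic on $\mathbb R^d\times(0,1)^2$, and the identity theorem gives $f=f^*$ there. For the last claim, let $t\uparrow1$ and $s\downarrow0$ in $F_{t,s}(x_t)\sim p_s$. ∎

## A.4 Theorem 5

Self-consistency prescribes the density produced by $F_{s,t}$ in terms of a time derivative of $F_{t,s}$. We build the graphs of both maps from infinitely many folds. Each fold supplies the density that the previous one demands. Their lengths shrink geometrically, which compensates for the repeated differentiation. One free parameter in each fold keeps the lengths on this geometric scale.

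### Step 1: reduction to an equation for densities

Let $\tau_0>0$ be small and $h_0=b-a-\tau_0$. Set $f=f^*$ for $|s-t|\le h_0$. The remaining pairs $p=(t,s)$ lie near $(a,b)$ or $(b,a)$. Let $\pm$ be the sign of $s-t$ at the relevant corner, and put
$$\bar p=(s,t),\qquad \tau=\pm(s-t)-h_0 .$$
Note that $\tau(\bar p)=\tau(p)$.

At time $t$, write $x=\alpha_t+cy$ and $u=\int_0^ye^{-c^2\xi^2/2}d\xi$. Under $p_t$, the variable $u$ is uniform on a fixed interval. The inverse function $y(u)$ is analytic, with $y(0)=0$ and $y'(0)=1$. Let $G_p$ denote $F_{t,s}$ in the coordinate $u$. With $\delta(u,w)=y(w)-y(u)$,
$$f-f^*=\frac{c\,\delta(u,G_p(u))}{s-t}. \tag{7}$$

Let $q_p$ be the density of $(G_p)_\#du$. By (1), self-consistency means
$$\int_t^sq_{r,t}(u)\,(f-\alpha_r')\,dr=0$$
for almost every $(u,t,s)$. We can have $q_{r,t}\ne1$ only when $|r-t|>h_0$, and then $\alpha_r'=\alpha_s'$. The condition is therefore
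$$c\,\delta+(f-\alpha_s')\int_t^s(q_{r,t}-1)\,dr=0 .$$
Define
$$\gamma(p)=\frac1c\Big(\alpha_s'-\frac{\alpha_s-\alpha_t}{s-t}\Big),\qquad K(p,u,w)=\frac{\delta(u,w)}{\gamma(p)-\delta(u,w)/(s-t)},\qquad k_p(u)=K(p,u,G_p(u)).$$
The condition becomes $\int_t^s(q_{r,t}-1)\,dr=k_p$. It thus suffices to construct $G$ such that $k_p$ is Lipschitz in $s$, vanishes at $\tau=0$, and satisfies
$$(G_{\bar p})_\#du=(1+\partial_sk_p)\,du. \tag{8}$$

Near each corner, and near $u=w=0$, the function $K$ is holomorphic. It satisfies
$$K=\pm(w-u)(1+o(1)),\qquad \gamma K=\delta+\frac{\delta K}{s-t}. \tag{9}$$
Here the term $o(1)$ is a holomorphic function that vanishes when $p$ is the corner and $u=w=0$.

We will fix small absolute constants $\varepsilon$ and then $\kappa$. We choose $\tau_0$ last, depending also on the schedule. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\tau_0\to0$, uniformly in $p$ and in the index $n$ below.

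### Step 2: complex times and arcs

For $1<\vartheta\le2$, let
$$D_\vartheta=\{p\in\mathbb C^2:\ \tau\ne0,\ |\arg\tau|<\vartheta,\ |\tau|+|t+s-a-b|<\vartheta\tau_0\}.$$
This set has one connected component for each sign, and $p\mapsto\bar p$ exchanges them. It contains every pair in $[a,b]^2$ with $|s-t|>h_0$. Moving $s$ along the segment toward $s_0=t\pm h_0$ keeps $p$ in $D_\vartheta$ until $s_0$ is reached.

If $p\in D_{\vartheta'}$ with $\vartheta'<\vartheta$, the $s$-disc of radius $(\vartheta-\vartheta')|\tau|/4$ about $p$ lies in $D_\vartheta$. For holomorphic $g$ and $0\le j\le3$, Cauchy's estimate therefore gives
$$|g|\le A|\tau|^j\text{ on }D_\vartheta\quad\Longrightarrow\quad|\partial_sg|\le\frac{8A|\tau|^{j-1}}{\vartheta-\vartheta'}\text{ on }D_{\vartheta'}. \tag{10}$$

An *arc* is a continuous, piecewise $C^1$ parametrized curve $(X,Y)$ in $\mathbb C^2$ that depends holomorphically on $p$, with fixed parameter breakpoints. For real $p$ we require it to be real, with $X'>0$ on each closed piece. It is then a portion of the graph of $G_p$.

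Put $k=K(p,X,Y)$. By the chain rule, the measure that (8) *demands* over this portion is
$$dX+\Pi,\qquad\Pi=\partial_sk\,dX-\partial_sX\,dk, \tag{11}$$
where $\partial_s$ is now taken at a fixed curve parameter. For complex $p$, integrals in $u$ mean integrals along arcs. Identities proved for real $p$ extend to complex $p$ by the identity theorem.

Let $\Theta$ be a form on an arc at $p$ that is holomorphic in $p$ and positive for real $p$. The *upward pass* with form $\Theta$ is the arc at $\bar p$ with abscissa $\text{const}+\int\Theta$ and ordinate $X$. It contributes exactly $\Theta$ to the left side of (8); we say that it *supplies* $\Theta$. Reversing the ordinate, while the abscissa still increases, gives a downward pass. A *round trip* is an upward pass followed by a downward pass, each with form $\Theta/2$.

Suppose that, as $\tau_0\to0$, the rescaled arc $(X,Y)/\tau$ converges to a real polygon $(z,G(z))$, in the piecewise $C^1$ norm and uniformly in $p$. By (9) and (10), $\Pi/\tau\to(G-zG')\,dz$ on any smaller domain. Thus **a side with intercept $B$ demands density $1+B$ in the limit**. Passes built from these forms again converge to polygons. For finitely many arcs, it is therefore enough to check strict positivity in the limit.

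### Step 3: the first arcs

Set
$$m=\tfrac{121}{2106}\kappa^3,\qquad w_0=\tfrac94m,\qquad w_1=(1-m)w_0+2m,\qquad\ell_n=\kappa\tau3^{-n},\qquad\beta_0=\ell_0 .$$
Outside $[-\beta_0,2\tau]$, let $G_p$ be the identity. We construct the following arcs for both signs at once, shrinking the domain from $D_2$ to $D_{3/2}$.

1. Take the segment from $(w_0\tau,w_1\tau)$ to $(2\tau,2\tau)$. It has slope $1-m$, and its rescaled intercept is $2m$. On $[w_1\tau,2\tau]$, demand minus supply has limiting density
$$T=1+2m-\frac1{1-m}=m+O(m^2)>0 .$$

2. Supply this deficit by a round trip that ends at $(w_0\tau,w_1\tau)$. Its rescaled length tends to $T(2-w_1)=2m+O(m^2)$. Its rescaled starting abscissa thus tends to $m/4+O(m^2)>0$.

3. Join the origin to that starting point by a segment. This supplies density $1/17+O(m)$ on $[0,w_1\tau]$.

4. Over $[0,w_1\tau]$ the limiting graph now has four sides. Their intercepts give the demands $1$, $\frac12+O(m)$, $\frac{11}2+O(m)$ and $1+2m$. The deficit density therefore lies in $(0.4,6)$. Define $\Gamma_0$ as the segment from $(-\beta_0,-\beta_0)$ to $(-2\beta_0/3,0)$, followed by the round trip that supplies this deficit, followed by a segment of slope $-3$ down to height $-\beta_0$.

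Equation (8) now holds on $[0,2\tau]$. The two long segments of $\Gamma_0$ supply density $2/3$ on $[-\beta_0,0]$. The arc $\Gamma_0$ ends at abscissa $-\beta_1$, where $\beta_1=\ell_1(1+O(\kappa^2))$.

### Step 4: the remaining arcs

The arc $\Gamma_n=(X_n,Y_n)$ will run from abscissa $-\beta_n$ to abscissa $-\beta_{n+1}$. Given $\Gamma_{n-1}$ and a holomorphic parameter $\xi_n$ that is real for real $p$ and satisfies $|\xi_n|\le1/4$, define $\Gamma_n(\bar p)$ as follows.

- Start at $(-\beta_n(\bar p),-\beta_{n-1}(p))$, where $\Gamma_{n-1}(\bar p)$ ends.
- Draw a tent of two segments, up to height $-\beta_n(p)$ and back. Its base has length $\frac29(\beta_{n-1}(p)-\beta_n(p))$, and its apex lies at the fraction $\frac12+\xi_n(\bar p)$ of the base.
- Add the upward pass over $\Gamma_{n-1}(p)$ with form $\frac19dX_{n-1}+\Pi_{n-1}$.

On $[-\beta_{n-1}(p),-\beta_n(p)]$ the total supply is $(\frac23+\frac29+\frac19)dX_{n-1}+\Pi_{n-1}$. This equals the demand (11), whatever the value of $\xi_n$.

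To choose $\xi_n$, let $\Omega_n=[-\beta_0,-\beta_n]\cup[0,2\tau]$ and define
$$\mu_n=\int_{\Omega_n}k_p\,du,\qquad\nu_n=\int_{\Omega_n}y(u)\,k_p\,du,\qquad\omega_n=\int_{\Omega_n}\frac{\delta(u,G_p(u))\,k_p}{s-t}\,du,$$
$$N_n(t,s)=\nu_n(t,s)+\int_{s_0}^s\omega_n(r,t)\,dr,\qquad\chi_n=\pm\frac{N_n}{\ell_n^3},\qquad\chi_*=-\frac{70}{117}.$$
These quantities involve only the arcs constructed before $\Gamma_n$. We take
$$\xi_n=\tfrac{243}{16}(\chi_*-\chi_n). \tag{12}$$

**Claim.** *There are absolute constants $C_0,C_1$ such that, for every $n\ge1$, the following hold on $D_{\vartheta_n}$, where $\vartheta_n=1+\frac1{n+1}$.*

- **(a)** $|\beta_j/\ell_j-1|\le\varepsilon(1-2^{-j})$ for $j\le n$.
- **(b)** $\Gamma_{n-1}$ is an arc with $\int|dX_{n-1}|\le2|\ell_{n-1}|$ and $\int|dY_{n-1}|\le20|\ell_{n-1}|$. For real $p$, its slopes are at most $20$ in modulus.
- **(c)** $|\chi_n-\chi_*|\le C_0\varepsilon$.
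- **(d)** $|\mu_n|\le C_1|\ell_n|^2$.

We fix $\varepsilon\le1/100$ so small that (c) implies $|\xi_n|\le1/4$.

*The case $n=1$.* Items (a), (b) and (d) follow from Step 3. For (c), the integral of $\omega_1$ is $o(|\tau|^3)$, and $\pm\nu_1/\tau^3$ tends to $\int z(G-z)\,dz$ over the limiting polygons. The part over $[0,2]$ is
$$\int_0^2mz(2-z)\,dz+O(m^2)=\tfrac43m+O(m^2).$$
The limit of $\Gamma_0$ is the tent with vertices $\kappa(-1,-1)$, $\kappa(-\frac23,0)$, $\kappa(-\frac13,-1)$, with an insertion of size $O(m)$. It contributes $-\frac8{81}\kappa^3+O(\kappa^2m)$. Hence
$$\chi_1=36\cdot\tfrac{121}{2106}-\tfrac83+O(\kappa^2)+o(1)=\chi_*+O(\kappa^2)+o(1).$$

*From $n$ to $n+1$.* Put $\eta_n=\kappa n^23^{-n}$. On $\Gamma_{n-1}$, the functions $X$, $Y$, $k$ and their total variations are $O(|\ell_n|)$. Applying (10) once to each quantity, we get on $D_{\vartheta_{n+1}}$
$$\partial_sX_{n-1},\ \partial_sk,\ \partial_s\beta_n=O(\eta_n),\qquad\int|\Pi_{n-1}|,\ \partial_s\mu_n=O(\eta_n|\ell_n|),\qquad\partial_sN_n=O(\eta_n|\ell_n|^2). \tag{13}$$

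*Item (b).* For real $p$, the slope bound gives $dk/dX_{n-1}=O(1)$, so $\Pi_{n-1}/dX_{n-1}=O(\eta_n)$. For small $\kappa$, the form of the last pass is therefore positive, and that pass has slope in $[8,10]$. The tent has slopes at most $18$ in modulus. For complex $p$,
$$\int|dX_n|\le\Big(\tfrac13(2+4\varepsilon)+\tfrac23+O(\eta_n)\Big)|\ell_n|\le2|\ell_n|,$$
$$\int|dY_n|\le\big(2(2+4\varepsilon)+6\big)|\ell_n|\le20|\ell_n| .$$

*Item (a).* The arcs at $\bar p$, up to and including $\Gamma_n$, together supply the measure
$$(1+\partial_sk_p)\,\mathbf 1_{\Omega_n(p)}\,du+\tfrac23\,\mathbf 1_{(-\beta_n(p),0)}\,du. \tag{14}$$
Comparing total masses gives
$$\beta_{n+1}(\bar p)=\tfrac13\beta_n(p)-\int_{\Omega_n(p)}\partial_sk_p\,du .$$
The function $k_p$ vanishes at $-\beta_0$, $0$ and $2\tau$. So the last integral equals $\partial_s\mu_n+k_p(-\beta_n)\partial_s\beta_n$, which is $O(\eta_n|\ell_n|)$ by (13). The relative error in (a) thus grows by $O(\eta_n)$. For small $\kappa$, this is at most $\varepsilon2^{-n-1}$ for every $n$.

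*Item (c).* By (9) and (b), $\omega_{n+1}-\omega_n=O(|\ell_n|^3/h_0)$. Since $|s-s_0|\le2\tau_0$,
$$\pm(N_{n+1}-N_n)=\int_{\Gamma_n}X(Y-X)\,dX+o(|\ell_n|^3).$$
On the last pass, $X$ equals $\text{const}+Y/9$ up to a function that starts at $0$ and has total variation $O(\eta_n|\ell_n|)$. Dropping that function changes the integral by $O(\eta_n|\ell_n|^3)$. What remains is the integral of a polynomial in $Y$ against $dY$, which depends only on the end points.

By (a), we may therefore replace $\Gamma_n/\ell_n$, at a cost $O(\varepsilon)$, by the polygon with vertices
$$(-1,-3),\qquad\big(-\tfrac79+\tfrac49\xi_n,\,-1\big),\qquad\big(-\tfrac59,-3\big),\qquad\big(-\tfrac13,-1\big).$$
Along this polygon, $\int X(Y-X)\,dX=(140+16\xi_n)/243$. With (12),
$$\chi_{n+1}=27\Big(\chi_n+\frac{140+16\xi_n}{243}\Big)+O(\varepsilon)=27\Big(\chi_*+\frac{140}{243}\Big)+O(\varepsilon)=\chi_*+O(\varepsilon).$$
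The error estimate used (c) only through $|\xi_n|\le1/4$. For small $\kappa$ and $\tau_0$, its constant is independent of $C_0$ and $C_1$. This fixes $C_0$.

*Item (d).* Integrate $y(u)$ against (14) and subtract $\int_{\Omega_{n+1}(\bar p)}y\,du$. This gives
$$\int_{\Omega_{n+1}(\bar p)}\delta(u,G_{\bar p}(u))\,du=\int_{\Omega_n(p)}y\,\partial_sk_p\,du+O(|\ell_n|^2)=\partial_s\nu_n(p)+O(|\ell_n|^2).$$
By the second identity in (9), and then (13),
$$\gamma(\bar p)\,\mu_{n+1}(\bar p)=\partial_s\nu_n(p)+\omega_{n+1}(\bar p)+O(|\ell_n|^2)=\partial_sN_n(p)+O(|\ell_n|^2)=O(|\ell_n|^2).$$
Here $|\gamma|\ge1/2$, and for small $\kappa$ the constant is independent of $C_1$. This fixes $C_1$ and proves the claim.

### Step 5: conclusion

By (a), $\beta_n\downarrow0$ for real $p$. So the arcs define $G_p$ on all of $[-\beta_0,0)$, and (8) holds. Since $Y_n=O(|\ell_n|)$, the map $G_p$ is continuous at $0$. Its slopes are $O(1/m)$, which is an absolute bound.

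On $\{\tau>0,\ u\ne0\}$, the function $k_p(u)$ is jointly continuous and locally piecewise $C^1$. Its derivative $\partial_sk_p=\Pi/dX$ is uniformly bounded, by Steps 3 and 4. Also $k_p=O(\tau)$. Hence $k_p$ is Lipschitz in $s$ and vanishes at $\tau=0$. By Step 1, the model defined by (7) is self-consistent.

This model is bounded and continuous. For small $\tau_0$, we have $y'(u)=1+o(1)$ on $[-\beta_0,2\tau]$, and $|s-t|\ge(b-a)/2$ wherever $f\ne f^*$. So (7) gives the Lipschitz constant $L_0/(b-a)$, with $L_0$ absolute. Finally, $G_p(u)-u=m(2\tau-u)>0$ on $(w_0\tau,2\tau)$, so $f\ne f^*$ on a nonempty open set. ∎
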